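# ITERATION, REGULARIZATION AND AVERAGING FOR NONEXPANSIVE FIXED-POINT PROBLEMS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

A short proof is given of Lemaire's theorem on the inexact Tikhonov-regularized iteration of a nonexpansive mapping of a Hilbert space. If a fixed point exists, the parameters satisfy $r_n\to0$ and $1/r_n-1/r_{n-1}\to0$, and the errors are $o(r_n)$, then the iterates converge in norm to the fixed point nearest to the centre of regularization. The proof averages the nonexpansiveness inequality over blocks of iterates. It needs no regularized solutions, no asymptotic regularity and no lemma on recursive inequalities.

*Keywords:* averaging, fixed point, Halpern iteration, nonexpansive, regularization.

*AMS subject classification:* 47H09, 47J25, 65K10.

## 1 Introduction

Lemaire's study of well-posedness and regularization ([11]) culminates in a convergence theorem, Proposition 8.1 there: iteration coupled with a slowly vanishing Tikhonov regularization selects the fixed point nearest to a given point. This is the result we reprove. Without errors, the scheme is Halpern's iteration ([10]) up to a change of variable ([12]), and the condition on the parameters amounts to that of Lions ([13]).

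Two methods of proof are classical. The first ([10, 13, 11]) compares the iterates with the regularized solutions. It requires the strong convergence of these solutions ([7]), an estimate of their variation, a tracking estimate and a lemma on recursive inequalities.

The second ([16, 17], [4, Theorem 30.1], see also [5, 1]) is the simplest we know of. It derives a recursive inequality for $\|x_{n+1}-x_n\|$, applies such a lemma and deduces asymptotic regularity. It then locates the weak cluster points by the demiclosedness principle and applies the lemma again. Some proofs combine both methods ([15, 9]).

Here we argue differently. If convergence fails, the means of suitable blocks of iterates have a weak cluster point which a hyperplane separates from the fixed points. A telescoping sum shows that this point is nevertheless fixed.

The telescoping step is the familiar one from Baillon's ergodic theorem ([2]; see [6] for weighted means and [8] for approximate orbits). The closest use of averaging that we know is by Shioji and Takahashi ([15]), who apply Banach limits to Halpern's iterates but still need both the regularized solutions and $x_{n+1}-x_n\to0$. Our choice of blocks is related to Maingé's device of looking at indices where a sequence increases ([14]). What we have not found elsewhere is that averaging over these blocks is enough for the whole theorem.

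Section 2 contains the complete proof. The two remaining sections are complements. Section 3 treats inclusions and recovers the convergence of the regularized solutions. Section 4 shows that averaging also works under the parameter conditions of [16, 17].

## 2 Iteration and block averages

Throughout, $X$ is a real Hilbert space, $P:X\to X$ is nonexpansive and $S:=\operatorname{Fix}P$. Given $x,x_0\in X$, $0<r_n\le1$ and $\epsilon_n\ge0$, let $\{x_n\}$ satisfy

$$\|x_n-P((1-r_n)x_{n-1}+r_nx)\|\le\epsilon_n,\qquad n=1,2,\ldots\tag{1}$$

The set $S$ is closed and convex, being the intersection over $y\in X$ of the closed convex sets $\{z;\ \|z-P(y)\|\le\|z-y\|\}$. We use two basic facts about Hilbert spaces ([4]): bounded sequences have weakly convergent subsequences, and, when $S\neq\emptyset$, the point $p:=\operatorname{proj}_Sx$ satisfies $\langle x-p,z-p\rangle\le0$ for all $z\in S$.

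**Proposition 2.1** ([11, Proposition 8.1]). *Suppose that*

$$S\ne\emptyset,\qquad r_n\to0,\qquad \frac{\epsilon_n}{r_n}\to0,\qquad \frac1{r_n}-\frac1{r_{n-1}}\to0.$$

*Then every sequence satisfying* (1) *converges strongly to* $\operatorname{proj}_Sx$.

PROOF. Move the origin to $\operatorname{proj}_Sx$. Then $P(0)=0$, and $\langle x,z\rangle\le0$ for all $z\in S$. For every $z\in X$, nonexpansiveness gives

$$\|x_{n+1}-P(z)\|\le\|x_n-z+r_{n+1}(x-x_n)\|+\epsilon_{n+1}.\tag{2}$$

For $z=0$ the right side is at most $(1-r_{n+1})\|x_n\|+r_{n+1}K$, where $K:=\|x\|+\sup_n\epsilon_n/r_n$. Hence $\|x_n\|\le\max\{\|x_0\|,K\}$. Squaring (2), first for $z=0$ and then for any fixed $z$, we therefore get

$$\|x_{n+1}\|^2-\|x_n\|^2\le r_{n+1}\big(2\langle x,x_n\rangle-2\|x_n\|^2+o(1)\big),\tag{3}$$

$$\begin{aligned}\|x_{n+1}-P(z)\|^2&\le\|x_n-z\|^2+o(1)\\&=\|x_n-P(z)\|^2+2\langle z-x_n,z-P(z)\rangle-\|z-P(z)\|^2+o(1).\end{aligned}\tag{4}$$

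Suppose that $\limsup\|x_n\|^2>\delta>0$. Then $c_n:=(\|x_n\|^2-\delta)/r_n$ is unbounded above. By (3) and $1/r_{n+1}-1/r_n\to0$,

$$c_{n+1}-c_n=\frac{\|x_{n+1}\|^2-\|x_n\|^2}{r_{n+1}}+o(1)\le2\langle x,x_n\rangle-2\|x_n\|^2+o(1).\tag{5}$$

In particular, some $C>0$ is an upper bound for $c_1$ and for all the increments $c_{n+1}-c_n$.

For $N\ge1$, let $l$ be the first index with $c_l>2NC$. Since $c_l\le lC$, we have $l>2N$. On the block $B_N:=\{l-N,\ldots,l-1\}$,

$$0<c_l-NC\le c_n<c_l.$$

The means $m_N:=\frac1N\sum_{n\in B_N}x_n$ are bounded, so along a subsequence they converge weakly to some $z$. We now average (5) and (4) over $B_N$. All indices in $B_N$ exceed $N$, so the $o(1)$ terms remain $o(1)$ as $N\to\infty$.

In (5), the left side has mean $(c_l-c_{l-N})/N>0$, and $\|x_n\|^2>\delta$ on $B_N$ because $c_n>0$ there. In the limit $\langle x,z\rangle\ge\delta$, so $z\notin S$.

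In (4), the bounded terms $\|x_n-P(z)\|^2$ telescope, leaving

$$\|z-P(z)\|^2\le2\langle z-m_N,z-P(z)\rangle+O(1/N)+o(1).$$

In the limit $P(z)=z$, a contradiction. Thus $x_n\to0$. $\square$

**Remark 2.1** The statement in [11] also assumes $\sum r_n=+\infty$. This is automatic, since $1/r_n=o(n)$, and we did not use it.

**Remark 2.2** From the second classical method, the proof keeps the bound on $x_n$, the expansion (3) and one weak cluster point. The identity in (4) is the one that usually proves demiclosedness. The recursion for $\|x_{n+1}-x_n\|$, the estimate of $\|x_n-P(x_n)\|$, and the lemma on recursive inequalities with both its applications are all replaced by the choice of $B_N$. In exchange, the argument gives no rate for $\|x_n-P(x_n)\|$ (for such rates see [3]).

## 3 Inclusion and selection

For a maximal monotone operator $T$ on $X$ and $\lambda>0$, the resolvent $J_\lambda^T:=(I+\lambda T)^{-1}$ is a nonexpansive mapping of $X$ whose fixed points are the zeros of $T$ ([4]).

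**Corollary 3.1** ([11, Corollary 8.1]). *Suppose that $T^{-1}(0)\neq\emptyset$, that $r_n$ and $\epsilon_n$ are as in Proposition 2.1, and that*

$$\|x_n-J_\lambda^T((1-\lambda r_n)x_{n-1}+\lambda r_nx)\|\le\epsilon_n,\qquad n=1,2,\ldots$$

*Then $x_n$ converges strongly to the projection of $x$ onto $T^{-1}(0)$.*

PROOF. Use Proposition 2.1 with $P:=J^T_\lambda$ and parameters $\lambda r_n$, starting from an index beyond which $\lambda r_n\le1$. $\square$

For $0<r\le1$, the regularized solution $R_r^Px$ is the fixed point of the strict contraction $y\mapsto P((1-r)y+rx)$. In [11] its convergence is an ingredient of the proof of Proposition 2.1. Here it is a consequence.

**Corollary 3.2** ([7], [11, Proposition 6.1 (iv)]). *If $S\ne\emptyset$, then $R_r^Px$ converges strongly to $\operatorname{proj}_Sx$ as $r\to0$.*

PROOF. Let $\rho_j\to0$ in $(0,1]$. Run (1) without errors, choosing the parameters in stages. At stage $j$, keep $r_n=\rho_j$ until $\|x_n-R^P_{\rho_j}x\|\le1/j$, which happens by the contraction principle. Then move $1/r_n$ monotonically to $1/\rho_{j+1}$, in finitely many steps of size at most $1/j$. Proposition 2.1 gives $x_n\to\operatorname{proj}_Sx$, so $R_{\rho_j}^Px$ has the same limit. $\square$

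## 4 Iteration and weighted averages

The second classical method allows more parameters than Proposition 2.1, for instance $r_n=1/n$. Averaging covers these too, with weighted means in place of blocks. For the exact Halpern iteration, case (i) below is due to Xu ([17]) and case (ii) to Wittmann ([16]).

**Proposition 4.1** *Suppose that $S\ne\emptyset$, $r_n\to0$, $\sum r_n=+\infty$, $\epsilon_n/r_n\to0$, and that either*

(i) $r_{n+1}/r_n\to1$, *or*

(ii) $\sum|r_{n+1}-r_n|<+\infty$.

*Then every sequence satisfying* (1) *converges strongly to* $\operatorname{proj}_Sx$.

PROOF. Move the origin as before. The bound on $x_n$ and inequalities (3) and (4) still hold, since they did not use the condition on $1/r_n-1/r_{n-1}$. Discarding finitely many terms, assume $r_n<1$ for all $n$. For $n\ge0$ put

$$W_n:=\prod_{k=1}^n(1-r_k)^{-1},\qquad w_n:=W_{n+1}-W_n=r_{n+1}W_{n+1}.$$

Then $W_n$ increases to $+\infty$, so the $w_n$-weighted means of a null sequence tend to $0$. Let $m_N:=(W_N-1)^{-1}\sum_{n<N}w_nx_n$. Multiplying (3) by $W_{n+1}$ and dropping a nonpositive term gives

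$$W_{n+1}\|x_{n+1}\|^2-W_n\|x_n\|^2\le w_n\big(2\langle x,x_n\rangle+o(1)\big).$$

Summing, we obtain $\|x_N\|^2\le2\langle x,m_N\rangle+o(1)$. It is therefore enough to show that every weak cluster point $z$ of the bounded sequence $\{m_N\}$ lies in $S$.

We have $w_n-w_{n-1}=r_{n+1}w_n+(r_{n+1}-r_n)W_n$. The first term on the right is $o(w_n)$, and in case (i) so is the second. In case (ii), $\sum_{0<n<N}|r_{n+1}-r_n|W_n/W_N\to0$ by dominated convergence. So in both cases

$$w_0+w_{N-1}+\sum_{0<n<N}|w_n-w_{n-1}|=o(W_N).$$

Summation by parts yields $\sum_{n<N}w_n(b_n-b_{n+1})=o(W_N)$ for the bounded sequence $b_n:=\|x_n-P(z)\|^2$. Averaging (4) with the weights $w_n$ then gives

$$\|z-P(z)\|^2\le2\langle z-m_N,z-P(z)\rangle+o(1),$$

and so $z\in S$. $\square$
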